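\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Inf}{{\rm I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Boolean Functions of Low Influence are Close to Functions with Exponentially Decaying Fourier Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a Boolean function of total influence at most $K$, where $K\ge1$, can be changed on an $\epsilon$ fraction of the uniform discrete cube so that its Fourier weight above level $t$ becomes at most $2e^{-t/b}$ for all $t$. Here $b$ is polynomial in $K/\epsilon$ and independent of the dimension. The new function is Boolean and satisfies a switching lemma for the Fourier degree. A similar conclusion holds if the weight above a single sufficiently large level $k$ is at most $k^{-1/2-\eta}$, for a fixed $\eta>0$, and the exponent $1/2$ is best possible. As a consequence, the Bourgain--Kalai concentration theorem extends, for fixed error and with a logarithmic loss, from exponential decay to every decay rate $t^{-\beta}$ with $\beta>1/2$.
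\end{abstract}

\section{Introduction}

\begin{definition}
Equip $\{0,1\}^n$ with the uniform measure, identify its points with subsets of $\{1,\ldots,n\}$, and write $\oplus$ for addition modulo $2$. Every real function on the cube has an expansion $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{|S\cap x|}$. For a Boolean function $f:\{0,1\}^n\to\{-1,1\}$, the Fourier tail and the total influence are
\[
W^{>t}(f)=\sum_{|S|>t}\hat f(S)^2,\qquad
\Inf(f)=\sum_{i=1}^n\Pr[f(x)\ne f(x\oplus\{i\})]=\sum_S|S|\hat f(S)^2 .
\]
The degree of $f$ is the largest $|S|$ with $\hat f(S)\neq0$. Two Boolean functions are $\epsilon$-close if they differ on at most an $\epsilon$ fraction of the cube.
\end{definition}

A bound $\Inf(f)\le K$ gives $W^{>t}(f)\le K/t$. Some classes of functions with a low influence do much better. By H{\aa}stad's switching lemma~\cite{Hastad}, the tails of small circuits of bounded depth decay exponentially, and their coefficients have a small $\ell_1$ norm on each level~\cite{LMN,Mansour,Tal}. The same holds for functions with a low \emph{maximal} sensitivity~\cite{GSTW}. Benjamini, Kalai and Schramm~\cite{BKS} conjectured that monotone functions with a low total influence are close to bounded-depth circuits, with parameters matching Boppana's influence bound~\cite{Boppana}. This was disproved by O'Donnell and Wimmer~\cite{OW}.

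The gap between polynomial and exponential decay also arises in the entropy/influence conjecture of Friedgut and Kalai~\cite{FK}, which states that $\Ent(f)=\sum_S\hat f(S)^2\log(1/\hat f(S)^2)$ is $O(\Inf(f))$. An unpublished theorem of Bourgain and Kalai, reported by Keller, Mossel and Schlank~\cite[Theorem~3.2]{KMS}, says that if the tail decays at a fixed exponential rate beyond level $k$, then most of the Fourier weight lies on $\exp(O(k))$ coefficients. Keller, Mossel and Schlank asked for a version with a slower rate of decay. They also proposed to accelerate the decay of a given function, which they did by taking tensor powers.

We show that the decay can be accelerated all the way to an exponential one, at a rate independent of $n$, by a small change in the function itself. There are two settings.

\medskip\noindent\textbf{Functions with a low total influence.}
A $p$-random restriction leaves each coordinate free with probability $p$, independently, and gives the other coordinates uniformly random values. Our main result says that, up to a small error, the spectral consequences of the switching lemma hold for every function with a low influence.

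\begin{theorem}\label{Thm:Main}
There is a universal constant $C$ with the following property. Let $K\ge1$ and $0<\epsilon\le1/2$, and put $b=(CK/\epsilon)^{301}$. Every Boolean function $f$ with $\Inf(f)\le K$ is $\epsilon$-close to a Boolean function $g$ such that:
\begin{enumerate}
\item $W^{>t}(g)\le2e^{-t/b}$ for all $t\ge0$.
\item $\sum_{|S|=d}|\hat g(S)|\le b^d$ for all integers $d\ge0$.
\item For all $0\le p\le1$ and all integers $d\ge1$, a $p$-random restriction of $g$ has degree at least $d$ with probability at most $(bp)^d$.
\end{enumerate}
If $f$ is monotone, then $g$ can be taken to be monotone.
\end{theorem}

Friedgut's junta theorem~\cite{Friedgut} gives these conclusions with $b=\exp(O(K/\epsilon))$, which says nothing once $K$ exceeds a constant multiple of $\log n$. The point of Theorem~\ref{Thm:Main} is that $b$ is polynomial. We have not tried to optimize the exponent.

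The closest earlier result for general functions is due to Kelman, Kindler, Lifshitz, Minzer and Safra~\cite{KKLMS}. They showed that, for fixed error, the spectrum of $f$ is concentrated on $\exp(O(K\log(2K)))$ coefficients. This statement follows from item~2, applied to the levels up to $K/\epsilon$.

\medskip\noindent\textbf{Functions whose tail is lighter than that of Majority.}
The total influence may be unbounded even when the tail decays like $1/t$. Bourgain~\cite{Bourgain} showed that a function whose tail at level $k$ is somewhat below $k^{-1/2}$ is nevertheless close to a junta of size exponential in $k$ (see~\cite{KKO} for the sharp form). Under such an assumption we again obtain polynomial parameters.

\begin{theorem}\label{Thm:Gap}
For every $0<\eta\le1/2$ there is $k_0$ such that the following holds for $k\ge k_0$. Every Boolean function $f$ with $W^{>k}(f)\le k^{-1/2-\eta}$ is $k^{-\eta/2}$-close to a Boolean function that satisfies items 1--3 of Theorem~\ref{Thm:Main} with $b=k^{700}$.
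\end{theorem}

This gives the extension asked for in~\cite{KMS}, up to a logarithmic factor.

\begin{corollary}\label{Cor:BK}
Let $\beta>1/2$, $k\ge1$ and $0<\epsilon\le1/2$. If $f$ is Boolean and $W^{>t}(f)\le(k/t)^\beta$ for all $t>0$, then there is a family $\mathcal B$ of sets with
\[
\log|\mathcal B|\le C(\beta)\,\epsilon^{-1/\beta}\,k\log(k/\epsilon)
\qquad\mbox{and}\qquad\sum_{S\notin\mathcal B}\hat f(S)^2\le\epsilon .
\]
\end{corollary}

For $\beta>1$ the total influence is $O_\beta(k)$, and the corollary for fixed $\epsilon$ follows from~\cite{KKLMS}. For $1/2<\beta\le1$, a direct use of Bourgain's theorem gives a power of $k$ larger than $2$ in place of $k\log k$. For $\beta=1/2$ no bound independent of $n$ is possible. We do not prove the entropy/influence conjecture, which would follow if the logarithm were removed.

\medskip

The function $g$ of Theorem~\ref{Thm:Main} is computed by a random recursive formula. Each gate combines the values of its children at noisy copies of the input. Recursive voting over noisy neighbors was used by Gopalan, Nisan, Servedio, Talwar and Wigderson~\cite{GNSTW} for functions of low maximal sensitivity. In place of their majority vote we use a robust mean in the sense of Huber~\cite{Huber}, followed by random rounding. A robust mean almost ignores rare large jumps, so the formula stays close to $f$. It averages small jumps, so a weak dependence on a coordinate dies out.

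Section~\ref{sec:lemmas} contains two lemmas on discrete derivatives. Theorem~\ref{Thm:Main} is proved in Section~\ref{sec:main}, and Theorem~\ref{Thm:Gap} and its corollary in Section~\ref{sec:slow}. Section~\ref{sec:remarks} discusses sharpness and an open problem.

\section{Two Lemmas on Discrete Derivatives}\label{sec:lemmas}

For a real function $U$ on the cube we write
\[
\nabla_aU(x)=U(x)-U(x\oplus a),\qquad
\Delta_TU(x)=\sum_{S\subset T}(-1)^{|T\setminus S|}U(x\oplus S).
\]
Thus $U(x\oplus T)=\sum_{S\subset T}\Delta_SU(x)$. Norms without a subscript are $L_2$ norms. We write $\mu_\delta$ for the product measure in which each bit is $1$ with probability $\delta$, and $\N_\delta U(x)=\E_{a\sim\mu_\delta}U(x\oplus a)$. The operator $\N_\delta$ multiplies $\hat U(S)$ by $(1-2\delta)^{|S|}$.

All three conclusions of Theorem~\ref{Thm:Main} come from a single inequality. Implications of this kind are standard (compare~\cite{Tal}).

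\begin{lemma}\label{Lem:Three}
Let $g$ be Boolean, let $b\ge1$, and assume that
\begin{equation}\label{Eq:Goal}
\sum_{T\ne\emptyset}b^{-|T|}\,\E|\Delta_Tg|\le1 .
\end{equation}
Then $g$ satisfies items 1--3 of Theorem~\ref{Thm:Main}.
\end{lemma}

\begin{proof}
We have $\Delta_Tg=(-2)^{|T|}\sum_{S\supset T}\hat g(S)\chi_S$ and $|\Delta_Tg|\le2^{|T|}$. Hence both $|\hat g(T)|$ and $\sum_{S\supset T}\hat g(S)^2$ are at most $2^{-|T|}\E|\Delta_Tg|$. The first bound gives item~2. Multiplying the second by $(2/b)^{|T|}$ and summing over $T$ gives $\sum_S(1+2/b)^{|S|}\hat g(S)^2\le2$. Item~1 follows, since $1+2/b\ge e^{1/b}$.

For item~3 we may assume $bp\le1$. Choose a uniform $x$ and a $p$-random set $J$ of free coordinates. The restriction is the polynomial $g(x\oplus z)=\sum_{T\subset J}\Delta_Tg(x)\prod_{i\in T}z_i$ in $z\in\{0,1\}^J$, and its coefficients are integers. So its degree is at least $d$ with probability at most $\sum_{|T|\ge d}p^{|T|}\E|\Delta_Tg|\le(bp)^d$.
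\end{proof}

The second lemma is a discrete, nonlinear analogue of Bochner's identity combined with the Gagliardo--Nirenberg inequality. For points $x,a,a'$, put
\[
A=\nabla_aU(x),\quad A'=\nabla_aU(x\oplus a'),\quad B=\nabla_{a'}U(x),\quad B'=\nabla_{a'}U(x\oplus a),
\]
and note that $A-A'=B-B'$. If $\psi$ is odd and increasing, then averaging over the four points $x$, $x\oplus a$, $x\oplus a'$, $x\oplus a\oplus a'$ gives
\begin{equation}\label{Eq:Square}
\E_x[\psi(A)\psi(B)]=\tfrac14\E_x\big[(\psi(A)-\psi(A'))(\psi(B)-\psi(B'))\big]\ge0 .
\end{equation}

\begin{lemma}\label{Lem:GN}
Let $0<\alpha\le1$, and let $\psi$ be continuous, odd and strictly increasing. Assume that on $(0,1]$ it is concave and continuously differentiable, with $z\psi'(z)\ge\alpha\psi(z)$. Let $a$ have any distribution on the cube, let $U$ take values in $[0,1]$, and set
\[
v=\E_a\,\psi(\nabla_aU),\qquad\Gamma=\E_a\big[\nabla_aU\cdot\psi(\nabla_aU)\big].
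\]
Then $\|\Gamma\|\le10\|v\|/\alpha$.
\end{lemma}

\begin{proof}
Let $a'$ be an independent copy of $a$. Write $X=A-A'$, $\bar A=\max(|A|,|A'|)$ and $\bar B=\max(|B|,|B'|)$. For $0<|z|\le\bar A$ we have $\psi'(z)\ge\alpha\psi(\bar A)/\bar A$, and likewise for $\bar B$. So by~(\ref{Eq:Square}),
\begin{equation}\label{Eq:Bochner}
\|v\|^2\ge\frac{\alpha^2}4\,\E\Big[X^2\,\frac{\psi(\bar A)\psi(\bar B)}{\bar A\bar B}\Big],
\end{equation}
where the integrand is read as $0$ when $X=0$.

Next, $\|\Gamma\|^2=\E[\Gamma(x)\psi(B)(U(x)-U(x\oplus a'))]$. Substituting $x\oplus a'$ for $x$ in the second term gives
\[
\|\Gamma\|^2=2\E[U\Gamma v]+\E\big[U(x)\psi(B)\,(A'\psi(A')-A\psi(A))\big].
\]
By concavity $|(z\psi(z))'|\le2|\psi(z)|$, so the last term is at most $2\E[|X|\psi(\bar A)\psi(\bar B)]$. Also,
\[
\E[\bar A\psi(\bar A)\bar B\psi(\bar B)]\le\E\big[(A\psi(A)+A'\psi(A'))(B\psi(B)+B'\psi(B'))\big]=4\|\Gamma\|^2,
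\]
because each of the four products consists of two edges that meet at one corner of the square. The Cauchy--Schwarz inequality and~(\ref{Eq:Bochner}) now give $\|\Gamma\|^2\le(2+8/\alpha)\|v\|\,\|\Gamma\|$.
\end{proof}

\section{Functions with a Low Total Influence}\label{sec:main}

In this section we prove Theorem~\ref{Thm:Main}. Let $L=\lceil C_1K/\epsilon\rceil$, where $C_1$ is a large universal constant. Implicit constants in this section are universal and do not depend on $C_1$.

Friedgut's theorem~\cite{Friedgut} states that a Boolean function with $\Inf(f)\le K$ is $\epsilon'$-close to a Boolean function of at most $\exp(O(K/\epsilon'))$ coordinates. Apply it with $\epsilon'=\epsilon/12$, and fix the remaining coordinates of $f$ at random. The resulting function has expected distance at most $\epsilon/6$ from $f$ and expected total influence at most $K$. By Markov's inequality, some fixing has distance at most $\epsilon/2$ and total influence at most $3K$. Fixing coordinates preserves monotonicity. We may therefore assume that
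\[
\Inf(f)\le3K\qquad\mbox{and}\qquad2\le n\le e^L
\]
(the case $n\le1$ being trivial), and look for $g$ that is $\epsilon/2$-close to $f$ and satisfies~(\ref{Eq:Goal}) with $b=L^{301}$.

We work with $F=(1+f)/2$ and with the parameters
\[
\begin{array}{lllll}
\tau=L^{-2},&\delta=L^{-10},&m=4L^{11},&r=L^{11},&\kappa=L^{-17},\\[2pt]
\gamma=L^{-29},&P=L^{29},&Q=L^{75},&\nu=L^{-219},&\lambda_*=L^{-301}.
\end{array}
\]

\medskip\noindent\textbf{Iterating a robust mean.}
Let $\psi(z)=\tau z+(1-\tau)\tau\arctan(z/\tau)$. Then
\begin{equation}\label{Eq:Psi}
\tau\le\psi'\le1,\qquad1-\psi'(z)\le z^2/\tau^2,\qquad|\psi''|\le1/\tau,
\end{equation}
and $|\psi|\le3\tau$ on $[-1,1]$. Lemma~\ref{Lem:GN} applies to $\psi$ with $\alpha=\tau$. The \emph{robust mean} of a $[0,1]$-valued random variable $Z$ is the unique $t\in[0,1]$ with $\E\psi(t-Z)=0$. Put $u_0=F$, and let $u_{h+1}(x)$ be the robust mean of $u_h(x\oplus a)$ for $a\sim\mu_\delta$. That is,
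\begin{equation}\label{Eq:Iter}
\E_{a\sim\mu_\delta}\,\psi\big(u_{h+1}(x)-u_h(x\oplus a)\big)=0 .
\end{equation}
With the ordinary mean, $m$ steps would make the function nearly constant. With the robust mean it hardly moves.

\begin{lemma}\label{Lem:Close}
$\|u_m-F\|^2=O(K/L)$.
\end{lemma}

\begin{proof}
We view the iteration as an alternating minimization on $\{0,1\}^{n+1}$, which consists of two layers. In this proof $a$ has its first $n$ bits distributed as $\mu_\delta$ and its last bit equal to $1$. Let $U_h$ equal $u_h$ on the layer whose last bit is $h\bmod2$, and $u_{h+1}$ on the other layer. Extend $F$ by ignoring the last bit. Put
\[
H(z)=\int_0^z\psi,\qquad\mathcal E(U)=\E\,H(\nabla_aU),\qquad v_h=\E_a\psi(\nabla_aU_h).
\]
Since $\Pr[\nabla_aF\ne0]\le\delta\,\Inf(f)$, we have $\mathcal E(F)\le9\tau\delta K$.

By~(\ref{Eq:Iter}), $U_{h+1}$ is obtained from $U_h$ by minimizing $\mathcal E$ over the values on the layer carrying $u_h$, and $v_h$ vanishes on the other layer. As $H''\le1$, this lowers $\mathcal E$ by at least $\|v_h\|^2$. Similarly, $U_0$ is obtained from $F$ by minimizing over one layer. As $H''\ge\tau$, this lowers $\mathcal E$ by at least $\tau\|U_0-F\|^2$. Therefore
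\begin{equation}\label{Eq:Energy}
\sum_{h\ge0}\|v_h\|^2\le\mathcal E(F),\qquad\|U_0-F\|^2\le\mathcal E(F)/\tau .
\end{equation}

Let $D=U_h-U_{h+1}$. At every point, $\E_a\psi(\nabla_aU_h-D)=0$. Hence $v_h=\omega D$, where $\omega=\int_0^1\E_a\psi'(\nabla_aU_h-sD)\,ds$. By~(\ref{Eq:Psi}),
\[
|D|\le|v_h|/\tau,\qquad0\le1-\omega\le2\tau^{-2}\big(\E_a(\nabla_aU_h)^2+D^2\big).
\]
Since $z^2\le z\psi(z)/\tau$, Lemma~\ref{Lem:GN} gives $\|\E_a(\nabla_aU_h)^2\|\le10\tau^{-2}\|v_h\|$. Using $|D|\le1$ and Cauchy--Schwarz, we get
\[
\|D-v_h\|_1=\E[|D|(1-\omega)]\le22\tau^{-5}\|v_h\|^2 .
\]
By the convexity of $H$,
\[
2\langle v_h,U_h-F\rangle=\E\big[\psi(\nabla_aU_h)(\nabla_aU_h-\nabla_aF)\big]\ge\mathcal E(U_h)-\mathcal E(F)\ge-\mathcal E(F).
\]
Expanding $\|U_h-F-D\|^2$ and using $|U_h-F|\le1$, we obtain
\[
\|U_{h+1}-F\|^2\le\|U_h-F\|^2+\mathcal E(F)+45\tau^{-5}\|v_h\|^2 .
\]
Summing over $h$ and using~(\ref{Eq:Energy}) gives $\|U_m-F\|^2\le(m+46\tau^{-5})\cdot9\tau\delta K=O(K/L)$. Finally, $\|u_m-F\|^2\le2\|U_m-F\|^2$.
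\end{proof}

\medskip\noindent\textbf{A random formula.}
Rounding $u_m$ directly to a Boolean function would give no control on its higher derivatives. Instead, we simulate the iteration by sampling and round at every step.

Let $R$ be the random map of the cube that, independently for each coordinate, sets it to $0$ with probability $\delta$, sets it to $1$ with probability $\delta$, and otherwise leaves it free. For each $x$, the point $R(x)$ is distributed as $x\oplus a$ with $a\sim\mu_\delta$. Let $M(q_1,\ldots,q_Q)$ be the solution $t$ of $\sum_j\psi(t-q_j)=0$. It is increasing in each $q_j$.

We define random functions $V_h:\{0,1\}^n\to\{0,1/P,\ldots,1\}$. Put $V_0=F$. Given the law of $V_h$, take copies $V^{(1)},\ldots,V^{(Q)}$ of $V_h$, copies $R_1,\ldots,R_Q$ of $R$, and a uniform $\theta\in[0,1)$, all independent. Put $Z_j=V^{(j)}\circ R_j$ and
\[
V_{h+1}(x)=\frac1P\big\lfloor P\cdot M(Z_1(x),\ldots,Z_Q(x))+\theta\big\rfloor .
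\]
The same random choices are used for all $x$. If $F$ is monotone, then so is every $V_h$.

\begin{lemma}\label{Lem:Conc}
Let $\pi_0=2\exp(-L^{13}/2)$. For all $h$ and $x$,
\[
\Pr\big[|V_h(x)-u_h(x)|>2h/P\big]\le\pi_0 .
\]
In particular, for $h\le m$ the error exceeds $\kappa$ with probability at most $\pi_0$.
\end{lemma}

\begin{proof}
We use induction on $h$, starting from $V_0=u_0$. Let $t=u_{h+1}(x)+(2h+1)/P$. By~(\ref{Eq:Psi}), (\ref{Eq:Iter}) and the induction hypothesis,
\[
\E\,\psi(t-Z_j(x))\ge\tau/P-\pi_0\ge\tau/(2P).
\]
These $Q$ variables are independent and lie in an interval of length at most $1$. By Hoeffding's inequality, their sum is positive except with probability $\exp(-Q\tau^2/(2P^2))=\pi_0/2$. When it is positive, the robust mean is below $t$, and rounding adds less than $1/P$. The lower bound is symmetric.
\end{proof}

We also need to know that a noisy function is nearly constant in most directions from any given point.

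\begin{lemma}\label{Lem:Flat}
For every $\varphi:\{0,1\}^n\to[-1,1]$ and every $x$ there is a family $\mathcal H(\varphi,x)$ of nonempty sets such that:
\begin{enumerate}
\item $\sum_{S\in\mathcal H(\varphi,x)}(2\lambda)^{|S|}\le2L^{68}\lambda$ for all $0<\lambda\le\lambda_*$.
\item If $|T|\le r$ and $T$ contains no member of $\mathcal H(\varphi,x)$, then $|\N_\delta\varphi(x\oplus T)-\N_\delta\varphi(x)|\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_S=\Delta_S\N_\delta\varphi(x)$. Up to sign, the Fourier coefficient of $a\mapsto\varphi(x\oplus a)$ at $S$ with respect to the biased measure $\mu_\delta$ is $\big(\sqrt{\delta(1-\delta)}/(1-2\delta)\big)^{|S|}c_S$. (This is immediate for one coordinate, and it tensorises.) Parseval's identity gives $\sum_S\delta^{|S|}c_S^2\le1$.

Let $\mathcal H(\varphi,x)$ consist of the nonempty $S$ with $|c_S|>\gamma^{|S|}$. For such $S$,
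\[
(2\lambda)^{|S|}\le\Big(\frac{2\lambda}{\delta\gamma^2}\Big)^{|S|}\delta^{|S|}c_S^2\le2L^{68}\lambda\cdot\delta^{|S|}c_S^2,
\]
which proves item~1. The difference in item~2 equals $\sum_{\emptyset\ne S\subset T}c_S$, whose absolute value is at most $(1+\gamma)^r-1\le2r\gamma\le\kappa$.
\end{proof}

\medskip\noindent\textbf{The derivatives of the formula.}
We measure a function through the derivatives of its level sets:
\[
w_T(V,x)=\int_0^1\big|\Delta_T\one_{\{V>s\}}(x)\big|\,ds,\qquad
\Lambda_h(\lambda)=\max_x\sum_{T\ne\emptyset}\lambda^{|T|}\,\E\,w_T(V_h,x).
\]
The expectation is over the formula, and always $w_T\le2^{|T|}$. The following proposition is the main step. It says that each level of the formula enlarges the range of $\lambda$ in which $\Lambda_h$ is small.

\begin{proposition}\label{Prop:Step}
Let $1\le h<m$, $0<\lambda\le\lambda_*$ and $0<\lambda'\le(1+\delta/2)\lambda$. If $\Lambda_h(\lambda)\le\nu$, then $\Lambda_{h+1}(\lambda')\le\nu$.
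\end{proposition}

\begin{proof}
Fix $x$. If $R_c$ fixes a coordinate of $T$, then $w_T(Z_c,x)=0$. Otherwise $w_T(Z_c,x)=w_T(V^{(c)},R_c(x))$. Given $R_c(x)=y$, all of $T$ is free with probability at most $((1-2\delta)/(1-\delta))^{|T|}\le(1-\delta)^{|T|}$. Hence
\begin{equation}\label{Eq:Survive}
\lambda'^{|T|}\,\E\big[w_T(Z_c,x)\mid R_c(x)=y\big]\le(1-\delta/2)^{|T|}\lambda^{|T|}\,\E\,w_T(V_h,y).
\end{equation}
In particular $\sum_{T\ne\emptyset}\lambda'^{|T|}\E\,w_T(Z_c,x)\le\nu$, and the same is true at every other point of the cube.

For $q\in\{0,1/P,\ldots,1\}^Q$, let $G_{\theta,s}(q)$ be the indicator of $\lfloor PM(q)+\theta\rfloor/P>s$. It is nondecreasing in each $q_j$, and $\E_\theta\int_0^1G_{\theta,s}(q)\,ds=M(q)$. We have
\[
\one_{\{V_{h+1}>s\}}=\sum_qG_{\theta,s}(q)\prod_j\one_{\{Z_j=q_j\}},
\]
so the discrete Leibniz rule gives
\begin{equation}\label{Eq:Leibniz}
\Delta_T\one_{\{V_{h+1}>s\}}(x)=\sum_{T=T_1\sqcup\cdots\sqcup T_Q}\ \sum_qG_{\theta,s}(q)\prod_{j=1}^Q\Delta_{T_j}\one_{\{Z_j=q_j\}}(x\oplus T_1\oplus\cdots\oplus T_{j-1}).
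\end{equation}
Parts may be empty. Using the triangle inequality, we bound the contribution of each kind of partition to $\sum_{T\neq\emptyset}\lambda'^{|T|}\E\,w_T(V_{h+1},x)$.

\smallskip\noindent\emph{Partitions with at least two nonempty parts.}
Bound $G_{\theta,s}$ by $1$. At any point $z$, the sum $\sum_{q_j}|\Delta_{T_j}\one_{\{Z_j=q_j\}}(z)|$ equals $1$ if $T_j=\emptyset$, and is at most $2P\,w_{T_j}(Z_j,z)$ otherwise. For a fixed partition the expectation factors, since the $Z_j$ are independent. Fix the $i$ indices of the nonempty parts and sum over these parts from the last to the first. Each sum gives a factor of at most $2P\nu$. The total contribution is therefore at most
\[
\sum_{i\ge2}\binom Qi(2P\nu)^i\le(2PQ\nu)^2=4L^{-11}\nu\le\delta\nu/16 .
\]

\smallskip\noindent\emph{Partitions with one nonempty part $T_c=T$.}
Here the other inputs are frozen. For $j\ne c$, put $q_j=V^{(j)}(y_j)$, where $y_j=R_j(x)$ if $j<c$ and $y_j=R_j(x\oplus T)$ if $j>c$. Let $G(t)$ and $\mu(t)$ be the values of $G_{\theta,s}$ and $M$ at these inputs and $q_c=t$. The corresponding term of~(\ref{Eq:Leibniz}) is
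\[
\Delta_T(G\circ Z_c)(x)=\sum_{i=0}^{P-1}\Big(G\big(\tfrac{i+1}P\big)-G\big(\tfrac iP\big)\Big)\Delta_T\one_{\{Z_c>i/P\}}(x).
\]
The coefficients are nonnegative. So the absolute value of this term, averaged over $\theta$ and $s$, is at most $X_{c,T}/Q$, where
\[
X_{c,T}=\int_0^1Q\mu'(t)\,\big|\Delta_T\one_{\{Z_c>t\}}(x)\big|\,dt,\qquad
Q\mu'(t)=\frac{\psi'(\mu(t)-t)}{\frac1Q\sum_j\psi'(\mu(t)-q_j)} .
\]
The formula for $\mu'$ follows by implicit differentiation. It remains to prove that for each $c$,
\begin{equation}\label{Eq:Single}
\sum_{T\ne\emptyset}\lambda'^{|T|}\,\E X_{c,T}\le(1-\delta/16)\nu .
\end{equation}

Put $y=R_c(x)$ and $t_0=u_{h+1}(x)$, and consider the functions
\[
\varphi_1=\psi(t_0-u_h(\cdot)),\qquad\varphi_2=\psi'(t_0-u_h(\cdot)),\qquad\varphi_3=\psi(u_h(y)-u_{h-1}(\cdot)).
\]
By~(\ref{Eq:Iter}), $\N_\delta\varphi_1(x)=\N_\delta\varphi_3(y)=0$. Let
\[
\mathcal H_y=\mathcal H(\varphi_1,x)\cup\mathcal H(\varphi_2,x)\cup\mathcal H(\varphi_3,y).
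\]
This family depends on the random choices only through $y$. We split the sum in~(\ref{Eq:Single}) into four cases. In the first three we use the bound $X_{c,T}\le\tau^{-1}w_T(Z_c,x)$, which follows from~(\ref{Eq:Psi}).

\smallskip\noindent\emph{Case 1: $|T|>r$.}
By~(\ref{Eq:Survive}), these sets contribute at most
\[
\tau^{-1}(1-\delta/2)^r\nu\le L^2e^{-L/2}\nu\le\delta\nu/16.
\]

\smallskip\noindent\emph{Case 2: $T$ contains some $S\in\mathcal H_y$.}
Since $\Delta_T=\Delta_S\Delta_{T\setminus S}$, we have $w_T(V_h,y)\le\sum_{S'\subset S}w_{T\setminus S}(V_h,y\oplus S')$. Thus
\[
\sum_{T\supset S}\lambda^{|T|}\E\,w_T(V_h,y)\le(2\lambda)^{|S|}(1+\nu).
\]
By~(\ref{Eq:Survive}) and Lemma~\ref{Lem:Flat}, the contribution is at most $\tau^{-1}\cdot6L^{68}\lambda_*\cdot2=12L^{-231}\le\delta\nu/16$.

\smallskip\noindent\emph{Case 3: $|T|\le r$ and the sample is atypical.}
Call the sample \emph{typical for $T$} if:
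\begin{enumerate}
\item[(a)] $|V^{(c)}(y\oplus S)-u_h(y\oplus S)|\le\kappa$ for all $S\subset T$;
\item[(b)] $|q_j-u_h(y_j)|\le\kappa$ for all $j\ne c$;
\item[(c)] for $i=1,2$, the sum $\sum_{j\ne c}\varphi_i(y_j)$ is within $\kappa Q$ of its expectation.
\end{enumerate}
By Lemma~\ref{Lem:Conc} and Hoeffding's inequality, this fails with probability at most
\[
(2^r+Q)\pi_0+4e^{-2\kappa^2Q}\le\exp(-L^{13}/3).
\]
There are at most $n^r\le\exp(L^{12})$ sets $T$ to consider, and $\lambda'^{|T|}X_{c,T}\le\tau^{-1}$. So this case contributes at most $\delta\nu/16$.

\smallskip\noindent\emph{Case 4: $|T|\le r$, $T$ contains no member of $\mathcal H_y$, and the sample is typical for $T$.}
We may assume that $R_c$ leaves $T$ free, as otherwise $X_{c,T}=0$. For $S\subset T$, Lemma~\ref{Lem:Flat} gives $|\N_\delta\varphi_3(y\oplus S)|\le\kappa$. Comparing this with the equation that defines $u_h(y\oplus S)$, and using $\psi'\ge\tau$, we get $|u_h(y\oplus S)-u_h(y)|\le\kappa/\tau$. The integrand of $X_{c,T}$ vanishes unless $t$ lies between two of the values $V^{(c)}(y\oplus S)$. By~(a), we need only consider $t$ with
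\begin{equation}\label{Eq:Range}
|t-u_h(y)|\le2\kappa/\tau .
\end{equation}

For $i=1,2$ and $j\ne c$, the expectation of $\varphi_i(y_j)$ is $\N_\delta\varphi_i(x)$ or $\N_\delta\varphi_i(x\oplus T)$. These two numbers differ by at most $\kappa$, by Lemma~\ref{Lem:Flat}. Together with (b), (c) and $1/Q\le\kappa$, this gives $|\frac1Q\sum_j\psi(t_0-q_j)|\le4\kappa$, and hence $|\mu(t)-t_0|\le4\kappa/\tau$. Now $|\psi''|\le1/\tau$, so (b), (c) and~(\ref{Eq:Range}) yield
\[
\frac1Q\sum_j\psi'(\mu(t)-q_j)=\N_\delta\varphi_2(x)+O(\kappa/\tau^2),\qquad
\psi'(\mu(t)-t)=\varphi_2(y)+O(\kappa/\tau^2).
\]
Both main terms are at least $\tau$, and $\kappa/\tau^3=\delta/L$. Therefore, in this case,
\[
X_{c,T}\le(1+\delta/8)\,\frac{\varphi_2(y)}{\N_\delta\varphi_2(x)}\,w_T(Z_c,x).
\]
The fraction depends only on $y$, and its expectation is exactly $1$. By~(\ref{Eq:Survive}), this case contributes at most $(1+\delta/8)(1-\delta/2)\nu\le(1-3\delta/8)\nu$.

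\smallskip
The four cases add up to at most $(1-3\delta/16)\nu$, which proves~(\ref{Eq:Single}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Let $\lambda_1=\lambda_*/n$ and $\lambda_{h+1}=\min(\lambda_*,(1+\delta/2)\lambda_h)$. Since $w_T\le2^{|T|}$,
\[
\Lambda_1(\lambda_1)\le(1+2\lambda_*/n)^n-1\le4\lambda_*\le\nu .
\]
As $(1+\delta/2)^{m-1}\ge e^L\ge n$, we have $\lambda_m=\lambda_*$. Proposition~\ref{Prop:Step} gives $\Lambda_m(\lambda_*)\le\nu$.

Choose $s$ uniformly in $[1/3,2/3]$, and let $g(x)=1$ if $V_m(x)>s$ and $g(x)=-1$ otherwise. For $b=1/\lambda_*$, the left side of~(\ref{Eq:Goal}) has expectation at most $6\nu$. If $g(x)\ne f(x)$, then $|V_m(x)-F(x)|\ge1/3$. So by Lemmas~\ref{Lem:Close} and~\ref{Lem:Conc}, the expected distance between $g$ and $f$ is at most
\[
18\big(\|u_m-F\|^2+\kappa^2+\pi_0\big)=O(K/L),
\]
which is at most $\epsilon/6$ when $C_1$ is large. By Markov's inequality, some outcome $g$ satisfies~(\ref{Eq:Goal}) and is $\epsilon/2$-close to $f$. It is monotone if $f$ is. Lemma~\ref{Lem:Three} completes the proof.
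\end{proof}

\section{Functions whose Tail is Lighter than that of Majority}\label{sec:slow}

We reduce Theorem~\ref{Thm:Gap} to Theorem~\ref{Thm:Main}. The parameters of the previous section are no longer in use, and implicit constants may now depend on $\eta$.

\begin{lemma}\label{Lem:Reduce}
Let $0<\eta\le1/2$, and let $k$ be sufficiently large in terms of $\eta$. Every Boolean $f$ with $W^{>k}(f)\le k^{-1/2-\eta}$ is $\frac12k^{-\eta/2}$-close to a Boolean function of total influence at most $k^2$.
\end{lemma}

\begin{proof}
Put $F=(1+f)/2$, $\delta=k^{-4}$ and $\xi=k^{-3\eta/4}$, and let $a\sim\mu_\delta$. We modify $F$ three times.

\smallskip\noindent\emph{Step 1: a linear filter.}
Let $\delta'=\frac12k^{-1-\eta/2}$, $j=\lceil2/\eta\rceil$ and $\tilde f=f-(1-\N_{\delta'})^jf$. Then $\tilde f=\N_{\delta'}\varphi$ for some $\varphi$ with $|\varphi|\le2^j$. Looking at the Fourier multipliers, we get $\|\tilde f\|\le1$ and
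\[
\|\tilde f-f\|^2\le W^{>k}(f)+(2\delta'k)^{2j}\le2k^{-1/2-\eta},\qquad\|\tilde f-\N_\delta\tilde f\|=O(\delta/\delta').
\]
In particular, $\E(\nabla_a\tilde f)^2=2\langle\tilde f,\tilde f-\N_\delta\tilde f\rangle=O(\delta/\delta')$.

For every fixed $x$ we also have ${\rm Var}_a\,\tilde f(x\oplus a)=O(\delta/\delta')$. Indeed, $\tilde f(x\oplus a)=\E[\varphi(x\oplus a\oplus a')\mid a]$ for an independent $a'\sim\mu_{\delta'}$. The pairs $(a_i,a_i\oplus a_i')$ are independent, and their correlation coefficient $\varrho$ satisfies $\varrho^2\le\delta/\delta'$. In the two biased Fourier bases, the conditional expectation multiplies level $i$ by $\varrho^i$. So the variance is at most $4^j\varrho^2$.

Let $F_0$ be $\tilde f+1/2$ truncated to $[0,1]$. Then $\|F_0-F\|^2=O(\xi)$. If $\nabla_aF_0(x)\ne0$, then $|\nabla_a\tilde f(x)|\ge1/4$ or $|\tilde f(x)|\le3/4$. The latter event has probability $O(k^{-1/2-\eta})$. On it we use
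\[
\E_a|\nabla_a\tilde f(x)|\le|\tilde f(x)-\N_\delta\tilde f(x)|+O\big(\sqrt{\delta/\delta'}\big).
\]
This gives
\begin{equation}\label{Eq:F0}
\E|\nabla_aF_0|=O\big(\delta/\delta'+k^{-1/2-\eta}\sqrt{\delta/\delta'}\big)=O(\sqrt\delta\,\xi).
\end{equation}

\smallskip\noindent\emph{Step 2: from $L_1$ to $L_2$.}
Let $\alpha=1/\ln k$ and $\psi(z)=|z|^\alpha\,{\rm sign}(z)$. Let $u$ be the real function that minimizes
\[
\|u-F_0\|^2+\frac1{(1+\alpha)\sqrt\delta}\,\E|\nabla_au|^{1+\alpha}.
\]
The minimizer is unique and truncation does not increase either term, so $0\le u\le1$. Define $v$ and $\Gamma$ for $u$ as in Lemma~\ref{Lem:GN}. Comparing $u$ with $F_0$ and using~(\ref{Eq:F0}), we get $\|u-F_0\|^2=O(\xi)$ and $\E\,\Gamma=O(\sqrt\delta\,\xi)$. The first-order condition is $v=\sqrt\delta(F_0-u)$, so Lemma~\ref{Lem:GN} gives $\|\Gamma\|=O(\sqrt{\delta\xi}\ln k)$. Since $|z|\le e^4|z|^{1+\alpha}+\delta$, the function $J=\E_a|\nabla_au|$ satisfies
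\begin{equation}\label{Eq:J}
\E J=O(\sqrt\delta\,\xi),\qquad\|J\|=O(\sqrt{\delta\xi}\,\ln k).
\end{equation}

\smallskip\noindent\emph{Step 3: lowering the influence.}
We use a smoothed form of total variation denoising~\cite{ROF}. Let $H(z)=\sqrt{z^2+(\xi/n)^2}$, write $\nabla_i=\nabla_{\{i\}}$, and let $w$ minimize
\[
\|w-u\|^2+\sqrt\delta\sum_i\E\,H(\nabla_iw).
\]
Again $0\le w\le1$. Put $\sigma_i=H'(\nabla_iw)$, $h=u-w$ and $\rho=(\delta\sum_i\sigma_i^2)^{1/2}$. Then $|\sigma_i|\le1$ and $|h|\le1$, and the first-order condition is $h=\sqrt\delta\sum_i\sigma_i$. By~(\ref{Eq:Square}), all inner products $\langle\sigma_i,\sigma_{i'}\rangle$ are nonnegative, so $\|\rho\|\le\|h\|$. Also $\langle\sigma_i,w\rangle=\frac12\E[\sigma_i\nabla_iw]$ and $zH'(z)\ge|z|-\xi/n$. Hence
\begin{equation}\label{Eq:TV}
\|h\|^2+\frac{\sqrt\delta}2\sum_i\E|\nabla_iw|\le\langle h,u\rangle+\xi .
\end{equation}

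To bound the right side, choose a set $B\sim\mu_{2\delta}$ and let $a$ be a uniform subset of $B$, so that $a\sim\mu_\delta$. Put $h_B=\sqrt\delta\sum_{i\in B}\sigma_i$. For fixed $B$, the function $x\mapsto\E_au(x\oplus a)$ does not depend on the coordinates in $B$, while $\sigma_i$ changes sign when $x_i$ is flipped. So this function is orthogonal to $h_B$, and
\[
2\delta\langle h,u\rangle=\E_B\langle h_B,u\rangle=\E\big[h_B(x)\nabla_au(x)\big].
\]
For fixed $x$, the variable $h_B(x)$ is a sum of independent terms bounded by $\sqrt\delta$. It has mean $2\delta h(x)$ and variance at most $2\delta\rho(x)^2$. By Bernstein's inequality, $|h_B(x)|=O(\sqrt\delta(1+\rho(x))\ln k)$ except with probability $\delta^6$. Since $\E h_B^2\le1$, the exceptional event contributes at most $\delta^3$. By~(\ref{Eq:J}),
\[
\langle h,u\rangle\le O\Big(\frac{\ln k}{\sqrt\delta}\Big)\E[(1+\rho)J]+\delta^2=O\big(\xi\ln k+\|h\|\sqrt\xi\,\ln^2k\big).
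\]
Substituting in~(\ref{Eq:TV}) shows that both terms on its left side are $O(\xi\ln^4k)$. In particular, $\|w-F\|^2=O(\xi\ln^4k)$.

Now round $w$ to a Boolean function at a uniform threshold in $[1/3,2/3]$. The expected distance from $f$ is at most $9\|w-F\|^2=o(k^{-\eta/2})$. The expected total influence is at most $3\sum_i\E|\nabla_iw|=o(k^2)$. By Markov's inequality, some threshold gives the required function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Gap}]
Apply Lemma~\ref{Lem:Reduce}, and then Theorem~\ref{Thm:Main} with $K=k^2$ and $\epsilon=\frac12k^{-\eta/2}$. For large $k$ we have $(CK/\epsilon)^{301}\le(2Ck^{9/4})^{301}\le k^{700}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:BK}]
Let $\eta=\min(1/2,(2\beta-1)/4)$ and $k'=(k/\epsilon)^{C'}$, with $C'$ large in terms of $\beta$. Then $W^{>k'}(f)\le(k')^{-1/2-\eta}$. Theorem~\ref{Thm:Gap} gives $g$ with $\|f-g\|^2\le\epsilon/8$ that satisfies item~2 with $b=(k')^{700}$. Let $d=\lceil k(2/\epsilon)^{1/\beta}\rceil$, so that $W^{>d}(f)\le\epsilon/2$, and let
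\[
\mathcal B=\{S:\ |S|\le d,\ |\hat g(S)|\ge\epsilon/(16b^d)\}.
\]
Since $\sum_{|S|\le d}|\hat g(S)|\le2b^d$, we have $|\mathcal B|\le32b^{2d}/\epsilon$. The weight of $g$ on the other sets of size at most $d$ is at most $\epsilon/8$. The weight of $f$ on these sets is therefore at most $2\cdot\epsilon/8+2\|f-g\|^2\le\epsilon/2$.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

\noindent\textbf{Sharpness.}
One cannot take $g=f$ in Theorem~\ref{Thm:Main}. Let $f$ be the majority of $n$ bits when $\lceil\frac12\log_2n\rceil$ further bits all equal $1$, and constant otherwise. Its total influence is $O(1)$, but $\sum_S|S|^2\hat f(S)^2$, which equals the second moment of the sensitivity, is of order $n$.

The exponent $1/2$ in Theorem~\ref{Thm:Gap} and Corollary~\ref{Cor:BK} cannot be lowered. Majority satisfies $W^{>t}=O(t^{-1/2})$ uniformly in $n$, and it has weight $2/\pi+o(1)$ spread evenly over the $n$ coefficients of the first level. So its spectrum is not concentrated on boundedly many sets. If $g$ satisfies item~2, then its correlation with $n^{-1/2}\sum_i\chi_{\{i\}}$ is at most $b/\sqrt n$ in absolute value. For fixed $b$, its distance from Majority is therefore at least $1/(2\pi)-o(1)$.

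\medskip\noindent\textbf{The logarithm in Corollary~\ref{Cor:BK}.}
Removing the factor $\log(k/\epsilon)$, even for $\beta=1$ and $\epsilon=1/2$ only, would prove the entropy/influence conjecture, by the tensorisation idea discussed in~\cite{KMS}. Indeed, the product $f^{\otimes N}$ of $N$ copies of $f$ on disjoint variables satisfies $W^{>t}\le N\,\Inf(f)/t$. By the law of large numbers, any family $\mathcal B$ that carries half of its Fourier weight has $\log|\mathcal B|\ge N\,\Ent(f)-o(N)$.

\medskip\noindent\textbf{The correct rate.}
The parity of $K$ bits shows that, for small $\epsilon$, the parameter $b$ in Theorem~\ref{Thm:Main} must be at least a constant multiple of $K$. Our proof is far from this bound, but we know of no example that needs more.

\begin{conjecture}
Theorem~\ref{Thm:Main} holds with $b=C(\epsilon)\cdot K$.
\end{conjecture}

\end{document}
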